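\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\bw}{\mathbf{w}}

\title[Independence up to conjugation and entry permutations]{Asymptotic independence up to unitary conjugation and entry permutations for Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
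Let $G,G'$ be independent GUE matrices. We show that for all but a vanishing proportion of the entry permutations $\sigma$ that commute with the transpose, the pair $(G,G^\sigma)$ can be unitarily conjugated, with high probability, to within $o(1)$ in operator norm of a pair of independent GUE matrices. After adding any fixed amount of GUE noise, centering and normalizing, the laws of the two unitary orbits are $o(1)$ apart in total variation. For the transpose there is a phase transition. Up to conjugation, the pair $(G,\rho G^\top+\sqrt{1-\rho^2}\,G')$, $0\le\rho\le1$, is contiguous to an independent pair exactly when $\rho<1/\sqrt2$, and it is asymptotically conjugate to one exactly when $\rho\le1/\sqrt2$. Its limiting total variation distance from an independent pair is determined by its infinitesimal and second order distributions.
\end{abstract}

\maketitle

\section{Introduction}

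Free probability entered random matrix theory with Voiculescu's theorem \cite{Voi} that large independent GUE matrices behave, under the normalized trace, like free semicircular variables. Independence is far from necessary for this. For a permutation $\sigma$ of $[N]^2=\{1,\dots,N\}^2$ and an $N\times N$ matrix $A$, let $A^\sigma$ be the matrix with entries $A_{\sigma(a,b)}$. Mingo and Popa \cite{MP} proved that a GUE matrix $G$ is asymptotically free from its transpose $G^\top$, and Popa \cite{Pop} found a large class of permutations with the same property. Thus one random matrix can imitate several independent ones, and one would like to know how good the imitation is.

Two refinements of freeness measure this. Infinitesimal freeness \cite{BS,Shl} records the $1/N$ correction to the expected normalized trace; see \cite{Min,GM,MT} for some ensembles where it has been computed. Second order freeness \cite{MS,Red} records the fluctuations of traces. Popa, Szpojankowski and Tseng \cite{PST} proved that uniformly random entry permutations of a GUE matrix are asymptotically infinitesimally free. They also showed that $G$ and $G^\top$ are not, and computed their joint infinitesimal cumulants.

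These results concern traces of fixed words. A pair of Hermitian matrices, however, has about $N^2$ independent invariants under simultaneous unitary conjugation, and these determine every eigenvalue of every polynomial in the pair. Here we compare all the invariants at once, and ask whether $G$ and $G^\sigma$ are close to being \emph{classically} independent once the basis is forgotten. Following \cite{Pop}, call $\sigma$ \emph{symmetric} if it commutes with the transpose, so that $G^\sigma$ is again a GUE matrix. Let $G'$ be an independent copy of $G$. We prove the following.
\begin{itemize}
\item For all but a vanishing proportion of the symmetric permutations $\sigma$, there are a random unitary $U$ and independent GUE matrices $H_1,H_2$ such that
\[
\|UGU^*-H_1\|+\|UG^\sigma U^*-H_2\|\to0\quad\text{in probability.}
\]
\item For the same $\sigma$ and every fixed $0\le\rho<1$, center and normalize the matrices $G$ and $\rho G^\sigma+\sqrt{1-\rho^2}\,G'$. Then the joint law of all their unitary invariants is $o(1)$ away, in total variation, from the corresponding law for an independent pair.
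\item The pair $(G,\rho G^\top+\sqrt{1-\rho^2}\,G')$, $0\le\rho\le1$, is contiguous up to conjugation to an independent pair if and only if $\rho<1/\sqrt2$. It admits an approximation as in the first item if and only if $\rho\le1/\sqrt2$.
\end{itemize}
The last statement is proved for any fixed number of normalized real linear combinations of independent GUE matrices and their transposes. If $t$ is the matrix of correlations between the tuple and its transpose, the threshold is $\Tr t^2=1$. For these tuples the total variation distance from independent GUE matrices, up to conjugation, converges to the distance between two Gaussian sequences. The difference of their means consists of the infinitesimal cumulants found in \cite{PST}, and their covariances are those of second order freeness. In this sense the two refinements above already see everything that an invariant test can see.

Several of our tools come from statistical inference. Contiguity is proved by bounding the second moment of a likelihood ratio, as for random regular graphs \cite{Jan}, the stochastic block model \cite{MNS} and spiked matrices \cite{PWBM}. Traces of words play the role of short cycles; see \cite{KMW} for invariant polynomials in such problems. Correlation detection under an \emph{unknown} permutation is studied in \cite{KN}. Our problem is different, since $\sigma$ is fixed, a test may depend on it, and it is the basis that is unknown. For the transpose, the second moment is the circular orthogonal version of a matrix integral from gauge theory \cite{Sun,AMMPV}, and our threshold is its Hagedorn point. Above the threshold we use a free analogue of the Kesten--Stigum estimator \cite{KS}, together with the device of revealing a small amount of side information, as in \cite{DAM}. For generic permutations the main step is to write the second moment as a sum of averaged characters of commutators. Kostant's multiplicity theorem \cite{Kos} then bounds it for every $\rho<1$. We do not treat non-symmetric permutations or partial transposes.

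Section \ref{sec:prelim} contains the definitions and the tools. Generic symmetric permutations are studied in Section \ref{sec:generic}. Section \ref{sec:transpose} finds the contiguity threshold for transposes, and Section \ref{sec:above} shows that above it the distance from independent matrices is macroscopic.

\section{Preliminaries}\label{sec:prelim}

We first define the two notions of closeness used in the paper, and then collect some facts about Wick polynomials and Gaussian measures.

\subsection{Laws up to unitary conjugation}

Let $\cH_N$ be the real space of Hermitian $N\times N$ matrices, $N\ge2$, with inner product $\langle A,B\rangle=N\Tr(AB)$. We extend this form bilinearly to complex matrices and write
\[
|A|^2=N\Tr(A^*A),\qquad \tr=\tfrac1N\Tr,\qquad \|A\|_2=\tr(A^*A)^{1/2}=|A|/N .
\]
The operator norm satisfies $\|A\|\le|A|/\sqrt N$. The standard Gaussian measure $\gamma$ on $\cH_N^k$ is the law of $k$ independent GUE matrices. The number $k$ is always fixed, and $H=(H_1,\dots,H_k)$ always has law $\gamma$.

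For a unitary $U$ put $\Ad_U(A)=UAU^*$, acting on tuples coordinatewise. A set or function is \emph{invariant} if every $\Ad_U$ preserves it. The \emph{orbit law} $[X]$ of a random tuple $X$ is the law of $\Ad_U(X)$, where $U$ is a Haar unitary independent of $X$. Thus $[H]=\gamma$, and $\dtv([X],[Y])$ is the supremum of $|\mathbb P(X\in A)-\mathbb P(Y\in A)|$ over invariant Borel sets $A$.

\begin{defn}\label{def:main}
Let $X_N$ be a random element of $\cH_N^k$ for each $N$.
\begin{itemize}
\item[(i)] $X_N$ is \emph{contiguous to the GUE} if, for every sequence of Borel sets $A_N$, we have $[X_N](A_N)\to0$ if and only if $\gamma(A_N)\to0$.
\item[(ii)] $X_N$ is \emph{asymptotically conjugate to the GUE} if it can be coupled with $H$ and with a random unitary $U$ so that $\max_i\|UX_{N,i}U^*-H_i\|\to0$ in probability.
\end{itemize}
\end{defn}

We usually omit the index $N$. For $0\le s\le1$ let
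\[
X^{(s)}=\sqrt s\,X+\sqrt{1-s}\,H ,
\]
with $H$ independent of $X$. If $X$ has law $\nu$, we write $\nu^{(s)}$ for the law of $X^{(s)}$. Note that $[X^{(s)}]=[X]^{(s)}$. If $X$ is centered Gaussian with covariance $\id+\Delta$, then $X^{(s)}$ has covariance $\id+s\Delta$.

\subsection{Wick polynomials and traces}

Let $L^2(\gamma)=\bigoplus_m\cE_m$ be the decomposition into complex Hermite spaces. If $\nu$ has density $\sum_mL_m$ with $L_m\in\cE_m$, then $\nu^{(s)}$ has density $\sum_ms^{m/2}L_m$. For a polynomial $f$ in the matrix entries put
\[
\wick{f}(x)=\E f(x+\sqrt{-1}\,H).
\]
We use two standard properties (see \cite{Jan2}).
\begin{itemize}
\item[(W1)] The map $f\mapsto\wick f$ is an isomorphism from the homogeneous polynomials of degree $m$ onto $\cE_m$. It commutes with the orthogonal transformations of $\cH_N^k$.
\item[(W2)] If $X$ is centered Gaussian with covariance $\id+\Delta$, then $\E\prod_j\wick{f_j}(X)$ is given by Wick's formula, with covariance $\Delta$ for a pair inside one factor and $\id+\Delta$ for a pair joining two factors.
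\end{itemize}

For a word $w=w_1\cdots w_m$ in the letters $1,\dots,k$, let $|w|=m$, let $\bar w$ be the reversed word, and put $x_w=x_{w_1}\cdots x_{w_m}$. A multiset $\bw$ of nonempty cyclic words defines the \emph{trace monomial} $f_\bw(x)=\prod_{w\in\bw}\Tr x_w$.

\begin{lemma}\label{lem:gram}
Fix $m$. The functions $\wick{f_\bw}$ of degree $m$ span the invariant part of $\cE_m$. As $N\to\infty$, their Gram matrix converges to a diagonal matrix with positive diagonal entries.
\end{lemma}

\begin{proof}
Trace monomials span the invariant polynomials \cite{Pro}, so the first claim follows from (W1). Describe $\bw$ by a permutation $\pi$ of $m$ positions that carry letters, with one cycle for each word, and describe $\bw'$ by $\pi'$. By (W2) with $\Delta=0$,
\[
\int\wick{f_\bw}\,\overline{\wick{f_{\bw'}}}\,d\gamma=\sum_\beta N^{\#(\pi^{-1}\beta^{-1}\pi'\beta)-m}.
\]
Here $\beta$ runs over the letter-preserving bijections between the positions, and $\#$ counts cycles. The exponent is negative unless $\pi'\beta=\beta\pi$, and such a $\beta$ exists exactly when $\bw=\bw'$.
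\end{proof}

\subsection{Basic probabilistic tools}

For a probability measure $\nu=\ell\,\gamma$, the relative entropy and the relative Fisher information are
\[
\KL(\nu)=\int\log\ell\,d\nu,\qquad J(\nu)=\int|\nabla\log\ell|^2\,d\nu .
\]
We set $\KL(\nu)=\infty$ if $\nu$ has no density. The following facts hold in every dimension, for $0<s<1$.
\begin{itemize}
\item[(G1)] There is a coupling of $X\sim\nu$ and $H$ with $\E|X-H|^2\le2\KL(\nu)$ \cite{Tal}.
\item[(G2)] If $H,H'$ are standard Gaussian vectors with correlation $r\in[0,1)$, then $\mathbb P(H\in A,\,H'\in B)\ge(\gamma(A)\gamma(B))^{1/(1-r)}$. This is reverse hypercontractivity \cite{Bor} applied to indicator functions.
\item[(G3)] For every coupling of $X\sim\nu$ and $H$ we have $\KL(\nu^{(s)})\le\frac{s}{2(1-s)}\E|X-H|^2$. This follows from the joint convexity of relative entropy.
\item[(G4)] We have $\frac12\log(1/s)\,J(\nu^{(s)})\le\KL(\nu)$. Indeed, along the Ornstein--Uhlenbeck flow the derivative of $\KL$ is $-J$, and $J$ is non-increasing \cite[Chapter 5]{BGL}.
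\end{itemize}

\begin{lemma}\label{lem:soft}
Suppose that $\max_i\|X_{N,i}\|$ is bounded in probability, and that for every $0\le s<1$ the law $[X_N^{(s)}]$ has a density $L_{N,s}$ with $\limsup_N\|L_{N,s}\|_{L^2(\gamma)}<\infty$. Then $X_N^{(s)}$ is contiguous to the GUE for every $s<1$, and $X_N$ is asymptotically conjugate to the GUE.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $[X^{(s)}](A)\le\|L_s\|_{L^2}\,\gamma(A)^{1/2}$. For the other direction take $s<s'<1$ and put $r=\sqrt{s/s'}$ and $B=\{L_{s'}\ge1/2\}$. The Paley--Zygmund inequality gives $\gamma(B)\ge1/(4\|L_{s'}\|_{L^2}^2)$. By (G2),
\[
[X^{(s)}](A)=\E\big[1_A(H)L_{s'}(H')\big]\ge\tfrac12\big(\gamma(A)\gamma(B)\big)^{1/(1-r)} .
\]
This proves contiguity.

Jensen's inequality gives $\KL([X^{(s)}])\le\log\|L_s\|_{L^2}^2$. By (G1) and the gluing of couplings, we can couple $X$, $X^{(s)}$, $U$ and $H$ so that $\E|\Ad_U(X^{(s)})-H|^2$ is bounded as $N\to\infty$. The error in operator norm is then $O(N^{-1/2})$ in probability. Moreover, $\|X_i^{(s)}-X_i\|/\sqrt{1-s}$ is bounded in probability, uniformly in $N$ and $s$. It remains to let $s=s_N$ tend to $1$ slowly enough.
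\end{proof}

\section{A generic symmetric permutation gives asymptotic independence up to conjugation}\label{sec:generic}

Let $\mathcal S_N$ be the group of symmetric permutations of $[N]^2$. An element of $\mathcal S_N$ permutes the diagonal positions, permutes the unordered pairs $\{a,b\}$ with $a\ne b$, and chooses an orientation for the image of each pair. The map $\Pi_\sigma(A)=A^\sigma$ is an orthogonal transformation of $\cH_N$ that fixes the identity matrix $I$. For a non-scalar $A\in\cH_N$ put
\[
\widehat A=\frac{A-\tr(A)I}{\|A-\tr(A)I\|_2},
\]
and apply this coordinatewise to tuples. This section is devoted to the following result.

\begin{thm}\label{thm:generic}
There are sets $\mathcal G_N\subset\mathcal S_N$ with $|\mathcal G_N|/|\mathcal S_N|\to1$ such that the following holds for every sequence $\sigma=\sigma_N\in\mathcal G_N$. Let $G,G'$ be independent GUE matrices.
\begin{itemize}
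\item[(i)] The pair $(G,G^\sigma)$ is asymptotically conjugate to the GUE.
\item[(ii)] For every fixed $\rho\in[0,1)$, the pair $X=(G,\rho G^\sigma+\sqrt{1-\rho^2}\,G')$ is contiguous to the GUE, and
\[
\dtv\big([\widehat X],[\widehat H]\big)\to0 .
\]
\end{itemize}
\end{thm}

\begin{remark}
Since $\Tr G^\sigma=\Tr G$ and $\Tr(G^\sigma)^2=\Tr G^2$, contiguity fails for $\rho=1$. For the same reason, when $\rho>0$ the total variation distance does not tend to zero without the normalization.

Part (i) has no analogue for three matrices, whatever the permutations $\sigma,\tau\in\mathcal S_N$. Taking nets for $x$ and for $U$, one covers the set of triples $\Ad_U(x,x^\sigma,x^\tau)$ with $\|x\|_2\le2$ by $(C/\varepsilon)^{2N^2}$ balls of radius $\varepsilon$ for $\|\cdot\|_2$. A ball of radius $2\varepsilon$ in $\cH_N^3$ has Gaussian measure at most $(C\varepsilon)^{3N^2}$. So for small $\varepsilon$, three independent GUE matrices stay at distance at least $\varepsilon$ from this set with probability tending to one.
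\end{remark}

The proof needs three lemmas. The first expands the density of $[X]$, the second bounds all the terms of the expansion uniformly in $N$, and the third identifies each fixed term. Write $\Gamma_n$ for the representation $h\mapsto h\circ O^{-1}$ of the orthogonal group of $\cH_N$ on the $n$-th Hermite space of a single matrix.

\begin{lemma}\label{lem:mehler}
For every $\sigma\in\mathcal S_N$ and $\rho\in[0,1)$, the law $[X]$ has density $L=\sum_{n\ge0}\rho^nK_n$, where $K_n=K_n(\sigma)$ is a real invariant element of $\cE_{2n}$ that does not depend on $\rho$. For a Haar unitary $U$,
\begin{equation}\label{eq:commutator}
\|K_n\|_{L^2}^2=\E_U\Tr\Gamma_n\big(\Pi_\sigma\Ad_U\Pi_\sigma^{-1}\Ad_U^{-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $(h_a)$ be a real orthonormal basis of the $n$-th Hermite space of one matrix. For an orthogonal map $O$ of $\cH_N$ put $M_n^O(x,y)=\sum_ah_a(Ox)h_a(y)$. By Mehler's formula, $(G,\rho\,OG+\sqrt{1-\rho^2}\,G')$ has density $\sum_n\rho^nM_n^O$. Conjugating both matrices by $U$ replaces $O$ with $\Ad_UO\Ad_U^{-1}$, so $K_n$ is the average of $M_n^O$ over $O=\Ad_U\Pi_\sigma\Ad_U^{-1}$. Now \eqref{eq:commutator} follows from the identity $\int M_n^OM_n^{O'}d\gamma=\Tr\Gamma_n(OO'^{-1})$ and the invariance of Haar measure.
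\end{proof}

Until the proof of the theorem, $\sigma$ is uniformly distributed on $\mathcal S_N$.

\begin{lemma}\label{lem:uniform}
There are numbers $b_n$, independent of $N$, such that $\limsup_nb_n^{1/n}\le1$ and $\E_\sigma\|K_n\|_{L^2}^2\le b_n$ for all $n$ and $N$.
\end{lemma}

\begin{proof}
By (W1) we may regard $\Gamma_n$ as acting on the homogeneous polynomials of degree $n$ in the $N^2$ entries $x_{ab}$. Let $\mathcal C$ be the space of operators on these polynomials that commute with all $\Gamma_n(\Pi_\sigma)$. Averaging conjugation by $\Gamma_n(\Pi_\sigma)$ over $\sigma$ is the orthogonal projection onto $\mathcal C$ for the Hilbert--Schmidt inner product. Hence \eqref{eq:commutator} gives
\begin{equation}\label{eq:swap}
\E_\sigma\|K_n\|_{L^2}^2=\sum_B\E_U\big|\Tr\big(B^*\Gamma_n(\Ad_U)\big)\big|^2,
\end{equation}
where $B$ runs over an orthonormal basis of $\mathcal C$. We bound the size of each term and then the number of terms.

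Suppose that the irreducible representation $\lambda$ of the unitary group has dimension $d_\lambda$ and occurs $m_\lambda$ times in $U\mapsto\Gamma_n(\Ad_U)$. Let $B_\lambda$ be the sum of the $m_\lambda$ corresponding diagonal blocks of $B$. By Schur orthogonality and the Cauchy--Schwarz inequality,
\[
\E_U\big|\Tr\big(B^*\Gamma_n(\Ad_U)\big)\big|^2=\sum_\lambda\frac{\|B_\lambda\|_{\mathrm{HS}}^2}{d_\lambda}\le\max_\lambda\frac{m_\lambda}{d_\lambda}.
\]
Kostant's theorem \cite{Kos} states that the polynomials on $M_N(\mathbb C)$ form, as a graded representation, the tensor product of the invariant polynomials and the harmonic polynomials. It also states that the total multiplicity of $\lambda$ in the harmonic polynomials is the dimension of its zero weight space, which is at most $d_\lambda$. The invariants of degree $j\le n$ are spanned by products of traces of powers, so their dimension is at most the number $a_n$ of partitions of $n$. It follows that $m_\lambda\le a_nd_\lambda$, and each term of \eqref{eq:swap} is at most $a_n$.

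The group $\mathcal S_N$ permutes the monomials, so $\dim\mathcal C$ is the number of its orbits on ordered pairs of monomials of degree $n$. Such a pair assigns to each $a<b$ the vector in $\mathbb Z_+^4$ of exponents of $x_{ab}$ and $x_{ba}$, and to each $a$ the vector in $\mathbb Z_+^2$ of exponents of $x_{aa}$. Two pairs with the same multisets of nonzero vectors lie in the same orbit. Thus $\dim\mathcal C$ is at most the coefficient $c_n$ of $q^{2n}$ in
\[
\prod_{v\in\mathbb Z_+^4\setminus\{0\}}(1-q^{v_1+v_2+v_3+v_4})^{-1}\prod_{v\in\mathbb Z_+^2\setminus\{0\}}(1-q^{v_1+v_2})^{-1}.
\]
This product converges for $|q|<1$, and so does $\sum_na_nq^n$. We can therefore take $b_n=a_nc_n$.
\end{proof}

Let $\mathcal O$ be the group of orthogonal maps of $\cH_N$ that fix $I$, and let $R$ be the operator that averages a function on $\cH_N^2$ over $\mathcal O\times\mathcal O$. Then $R$ is the conditional expectation under $\gamma$ given $\Tr x_1,\Tr x_1^2,\Tr x_2,\Tr x_2^2$, and it preserves each $\cE_m$. Call a trace monomial \emph{radial} if it is a product of powers of these four traces.

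\begin{lemma}\label{lem:fixed}
For each fixed $n$ we have $\|K_n-RK_n\|_{L^2}\to0$ in probability as $N\to\infty$.
\end{lemma}

\begin{proof}
For a trace monomial of degree $2n$ put $v_\bw=\int K_n\,\wick{f_\bw}\,d\gamma$, so that $\E\,\wick{f_\bw}(X)=\rho^nv_\bw$. We claim that $v_\bw\ge0$, that $\E_\sigma v_\bw=O(1)$, and that $\E_\sigma v_\bw=O(1/N)$ unless $f_\bw$ is radial.

Expand the traces. An assignment of the summation indices gives every letter an ordered pair of indices, which we call its two \emph{ends}. In (W2) only a letter $1$ and a letter $2$ can be paired, with covariance
\[
\E[X_{1,ab}X_{2,cd}]=\frac{\rho}{N}\,1\{\sigma(c,d)=(b,a)\}.
\]
So $N^nv_\bw$ counts the choices of a bijection $\beta$ from the letters $2$ to the letters $1$ and of an index assignment such that all $n$ resulting conditions on $\sigma$ hold. In particular $v_\bw\ge0$.

Fix $\beta$ and the pattern of coincidences among the indices; the number of such choices does not depend on $N$. Let $V$ be the number of distinct indices, so that there are at most $N^V$ assignments with this pattern. Group the letters $2$ into classes according to their unordered pair of indices, and call a class a \emph{loop} if the two indices are equal. Let $n_e$ be the size of the class $e$. If the conditions hold for some $\sigma$, then $\beta(e)$ is exactly the set of letters $1$ with a certain unordered pair of indices, and it is a loop if and only if $e$ is. If $E'$ of the classes are loops and $E$ are not, the conditions hold with probability $O(N^{-2E-E'})$. The contribution to $\E_\sigma v_\bw$ is therefore
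\begin{equation}\label{eq:exponent}
O\big(N^{V-n-2E-E'}\big).
\end{equation}

Let each of the $V$ distinct indices divide a unit weight equally among the ends that carry it. Every index is carried by at least two ends, so an end receives at most $1/2$. Consequently each of $e$ and $\beta(e)$ receives at most $\min(2,n_e)$ if $e$ is not a loop, and at most $1$ if it is. The exponent in \eqref{eq:exponent} is thus at most
\[
\sum_{e\text{ not a loop}}\big(2\min(2,n_e)-n_e-2\big)+\sum_{e\text{ a loop}}(1-n_e)\le0 .
\]
For the exponent to vanish, every loop must have $n_e=1$, every other class must have $n_e=2$, and each $e$ and each $\beta(e)$ must receive the whole weight of its indices. The last condition says that no other letter uses these indices. Then each $e$ and each $\beta(e)$ is a complete factor $\Tr x_i$ or $\Tr x_i^2$, so $f_\bw$ is radial. As the exponent is an integer, the claim follows.

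By Lemma \ref{lem:gram} we can write $K_n=\sum_\bw c_\bw\wick{f_\bw}$, where $(c_\bw)$ is obtained from $(v_\bw)$ by applying a matrix that converges to a diagonal one. By the claim and Markov's inequality, $c_\bw\to0$ in probability for every non-radial $f_\bw$. For radial $f_\bw$, the function $\wick{f_\bw}$ is fixed by $R$, by (W1). The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Put
\[
D_N(\rho,\sigma)=\|L-RL\|_{L^2}^2=\sum_n\rho^{2n}\|K_n-RK_n\|_{L^2}^2 .
\]
The terms with $n>m$ have total expectation at most $\sum_{n>m}\rho^{2n}b_n$, by Lemma \ref{lem:uniform}. Together with Lemma \ref{lem:fixed}, this shows that $D_N(\rho,\sigma)\to0$ in probability for each $\rho<1$. We can therefore choose $\rho_N\to1$ and $\delta_N\to0$ so that the sets
\[
\mathcal G_N=\{\sigma\in\mathcal S_N:\ D_N(\rho_N,\sigma)\le\delta_N\}
\]
satisfy $|\mathcal G_N|/|\mathcal S_N|\to1$. Let $\sigma_N\in\mathcal G_N$. Since $D_N$ increases with $\rho$, we have $D_N(\rho,\sigma_N)\to0$ for every fixed $\rho<1$.

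The maps $\Pi_\sigma$ and $\Ad_U$ belong to $\mathcal O$, so $RL$ does not depend on $\sigma$. Hence $\|RL\|_{L^2}^2\le\E_\sigma\|L\|_{L^2}^2\le\sum_n\rho^{2n}b_n$, and $\|L\|_{L^2}$ stays bounded along $\sigma_N$. The pair $X$ has the same law as $(G,G^\sigma)^{(\rho)}$. Lemma \ref{lem:soft} now gives (i) and the contiguity in (ii).

Finally, under $\gamma$ the pair $\widehat x$ is independent of the four traces that define $R$. It therefore has the same law under $(RL)\gamma$ as under $\gamma$, and
\[
\dtv\big([\widehat X],[\widehat H]\big)\le\tfrac12\|L-RL\|_{L^1}\le\tfrac12D_N(\rho,\sigma_N)^{1/2}\to0 .\qedhere
\]
\end{proof}

\section{Contiguity for Gaussian random matrices and their transposes}\label{sec:transpose}

Let $t$ be a fixed real symmetric $k\times k$ matrix with $\|t\|\le1$, and let $F(A)=A^\top$. Denote by $X^t=(X_1,\dots,X_k)$ the centered Gaussian element of $\cH_N^k$ with covariance $\id+t\otimes F$, that is,
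\begin{equation}\label{eq:cov}
\E[X_{i,ab}X_{j,cd}]=\frac1N\big(\delta_{ij}\,\delta_{ad}\delta_{bc}+t_{ij}\,\delta_{ac}\delta_{bd}\big).
\end{equation}
These are the real linear combinations of independent GUE matrices and their transposes that converge to a standard free semicircular family. For diagonal $t$ the $X_i$ are independent matrices from the ensembles of Pandey and Mehta \cite{PM}, and $t_{ii}=1$ gives the GOE. The pair $(G,\rho G^\top+\sqrt{1-\rho^2}\,G')$ corresponds to $t_{12}=\rho$ and $t_{11}=t_{22}=0$, so that $\Tr t^2=2\rho^2$.

For a nonempty word $w$ put $\xi_w=\wick{\Tr x_w}$, and note that $\overline{\xi_w}=\xi_{\bar w}$. Let $\mathsf P_t$ be the law of the Gaussian family indexed by words that has this symmetry and the following mean and bilinear covariance. The mean vanishes for words of odd length, and equals
\begin{equation}\label{eq:mean}
\prod_{j=1}^nt_{w_j,w_{j+n}}\qquad\text{if }|w|=2n.
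\end{equation}
The covariance vanishes for words of different lengths, and equals
\begin{equation}\label{eq:var}
\sum_{r\in\mathbb Z/m}\Big(\prod_{j\in\mathbb Z/m}\delta_{w_j,w'_{r-j}}+\prod_{j\in\mathbb Z/m}t_{w_j,w'_{r+j}}\Big)\qquad\text{if }|w|=|w'|=m .
\end{equation}
For the pair $(G,G^\top)$, the numbers \eqref{eq:mean} are the infinitesimal cumulants of \cite[Theorem 5.1]{PST}.

\begin{thm}\label{thm:contiguity}
For every $t$ as above,
\begin{equation}\label{eq:tv}
\lim_{N\to\infty}\dtv([X^t],\gamma)=\dtv(\mathsf P_t,\mathsf P_0).
\end{equation}
\begin{itemize}
\item[(i)] If $\Tr t^2<1$, then $X^t$ is contiguous to the GUE. The density $L$ of $[X^t]$ satisfies
\[
\|L\|_{L^2}^2\le\prod_{n\ge1}\frac1{1-\Tr t^{2n}}<\infty
\]
for every $N$, and $\|L\|_{L^2}^2$ converges to this product.
\item[(ii)] If $\Tr t^2\ge1$, then the limit in \eqref{eq:tv} equals $1$. In particular, $X^t$ is not contiguous to the GUE.
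\end{itemize}
\end{thm}

We begin with the fluctuations of the $\xi_w$. This is the usual genus expansion with twisted edges (compare \cite{Red,Min,PST}), which Wick ordering makes short.

\begin{lemma}\label{lem:clt}
The family $(\xi_w(X^t))_w$ converges to $\mathsf P_t$ in all joint moments.
\end{lemma}

\begin{proof}
Represent $\Tr x_w$ by an oriented polygon whose sides carry the letters and whose corners carry the summation indices. The first term of \eqref{eq:cov} glues two sides in opposite directions. The second glues them in the same direction, and we call such a gluing \emph{twisted}. By (W2), two sides of the same polygon can only be glued with a twist. The joint cumulant of $r$ of the variables is a sum over the connected gluings of $r$ polygons. A gluing with $E$ pairs of sides and $V$ classes of corners contributes $N^{V-E}=N^{\chi-r}$ times a product of the coefficients $\delta_{ij}$ and $t_{ij}$, where $\chi\le2$ is the Euler characteristic of the surface. Hence the cumulants with $r\ge3$ tend to zero.

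For $r=2$ only spheres contribute in the limit. A sphere is orientable, so no polygon is glued to itself, and either all gluings are twisted or none is. In both cases $V=E$ holds exactly when the bijection between the sides of the two polygons matches their cyclic orders. It must preserve the order in the twisted case and reverse it in the other. This gives \eqref{eq:var}.

For $r=1$ and $|w|=2n$, let $\beta$ be the pairing of the sides. Corner $j$ is identified with corner $\beta(j)$, and corner $j+1$ with corner $\beta(j)+1$. Every class therefore has at least two corners, so $V\le n$. Equality holds exactly when $\beta(j+1)=\beta(j)+1$ for all $j$, that is, when $\beta(j)=j+n$. This gives \eqref{eq:mean}.
\end{proof}

Mixing the $k$ matrices by an element of $O(k)$ preserves $\gamma$, commutes with conjugation, and acts on the $\xi_w$ of each length by an invertible linear map. We may therefore assume in this section and the next that $t$ is diagonal, with entries $t_1,\dots,t_k$. We write
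\[
t_w=t_{w_1}\cdots t_{w_m},\qquad p_n=\Tr t^{2n},\qquad p=p_1,
\]
so that $\sum_{|u|=n}t_u^2=p^n$ and $p_n\le p^n$.

\begin{lemma}\label{lem:coe}
Suppose that $p<1$, and let $L=\sum_mL_m$ be the Hermite expansion of the density of $[X^t]$. Then $L_m=0$ for odd $m$, and
\[
\|L_{2j}\|_{L^2}^2\le\sum_{\mu\vdash j}p_{\mu_1}p_{\mu_2}\cdots
\]
for every $N$, with equality in the limit $N\to\infty$.
\end{lemma}

\begin{proof}
Let $\ell_1,\ell_2$ be the densities with respect to $\gamma$ of centered Gaussian laws with covariances $\id+\Delta_1$ and $\id+\Delta_2$, where $\|\Delta_i\|<1$. A Gaussian integral gives $\int\ell_1\ell_2\,d\gamma=\det(\id-\Delta_1\Delta_2)^{-1/2}$. We have
\[
\Ad_UF\Ad_U^{-1}F=\Ad_W,\qquad W=UU^\top .
\]
For a Haar unitary $U$, the matrix $W$ has the law of the circular orthogonal ensemble. The trace of $\Ad_W^n$ on $\cH_N$ is $|\Tr W^n|^2$. Therefore
\begin{align*}
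\|L\|_{L^2}^2&=\E\prod_{i=1}^k\det\big(\id-t_i^2\Ad_W\big)^{-1/2}
=\E\exp\Big(\sum_{n\ge1}\frac{p_n}{2n}|\Tr W^n|^2\Big)\\
&=\sum_\mu\theta_N(\mu)\,p_{\mu_1}p_{\mu_2}\cdots,
\qquad\text{where}\quad\theta_N(\mu)=\frac{\E\prod_i|\Tr W^{\mu_i}|^2}{2^{\ell(\mu)}z_\mu}.
\end{align*}
Here $\mu$ runs over all partitions, $\ell(\mu)$ is the number of parts, and $z_\mu=\prod_nn^{m_n}m_n!$ when $\mu$ has $m_n$ parts equal to $n$. Replacing $t$ by $st$ multiplies $\|L_m\|_{L^2}^2$ by $s^m$ and $p_n$ by $s^{2n}$. Hence $L_m=0$ for odd $m$, and $\|L_{2j}\|_{L^2}^2$ is the sum of the terms with $\mu\vdash j$.

By \cite[Proposition 3 and (4.7)]{JM}, for every $N$ the number $\theta_N(\mu)$ is a combination, with non-negative weights of sum at most $1$, of the products
\[
\prod_{(a,b)\in\lambda}\frac{N+2b-a-1}{N+2b-a}\in[0,1],
\]
where $\lambda$ runs over the partitions of $|\mu|$ with at most $N$ rows. So $\theta_N(\mu)\le1$. By \cite[Corollary 1]{JM} we also have $\theta_N(\mu)\to1$.
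\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contiguity}]
Suppose first that $p<1$. Summing Lemma \ref{lem:coe} over $j$ gives the bound on $\|L\|_{L^2}^2$, and dominated convergence gives its limit. Choose $s\in(\sqrt p,1)$. Then $X^t$ has the law of $(X^{t/s})^{(s)}$, and the bound just proved shows that Lemma \ref{lem:soft} applies to $X^{t/s}$. This proves (i).

We next prove \eqref{eq:tv} for $p<1$. Fix $\varepsilon>0$. By Lemma \ref{lem:coe} there is an $m$, independent of $N$, such that $L$ is within $\varepsilon$ in $L^2(\gamma)$ of an invariant polynomial of degree at most $m$. Since $\xi_w-\Tr x_w$ is an invariant polynomial of degree less than $|w|$, induction shows that this polynomial has the form $q_N(\xi)$. Here $q_N$ has degree at most $m$ in the variables $\xi_w$ with $|w|\le m$, one for each cyclic word. Under $\mathsf P_0$ these variables are the image of a standard real Gaussian vector under an invertible complex linear map, so no nonzero polynomial in them vanishes. Lemma \ref{lem:clt} and the bound on $\|L\|_{L^2}$ then show that the coefficients of $q_N$ are bounded.

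Pass to any subsequence along which $q_N\to q$. Then $\|L-q(\xi)\|_{L^2}\le\varepsilon+o(1)$. Testing against bounded continuous functions of finitely many $\xi_w$ and using Lemma \ref{lem:clt}, we find that $\mathsf P_t-q\,\mathsf P_0$ has total variation norm at most $\varepsilon$. Thus $2\dtv([X^t],\gamma)$ and $2\dtv(\mathsf P_t,\mathsf P_0)$ are both within $\varepsilon+o(1)$ of $\int|q-1|\,d\mathsf P_0$. Since $\varepsilon$ is arbitrary, \eqref{eq:tv} follows.

Suppose now that $p\ge1$. Consider the real invariant statistic
\[
T_m=\sum_{n=1}^m\frac1n\sum_{|u|=n}t_u\,\xi_{uu},\qquad\text{and put}\qquad\Lambda_m=\sum_{n=1}^m\frac{p^n}n .
\]
By \eqref{eq:mean}, its mean is $\Lambda_m$ under $\mathsf P_t$ and $0$ under $\mathsf P_0$. The coefficient $c(w)$ of $\xi_w$ in $T_m$ is invariant under rotation and reversal of $w$. So by \eqref{eq:var} the variance of $T_m$ under $\mathsf P_t$ is
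\[
\sum_w|w|\,c(w)^2(1+t_w)\le2\sum_{n=1}^m2n\,\frac{p^n}{n^2}=4\Lambda_m,
\]
and under $\mathsf P_0$ it is $2\Lambda_m$. Apply Chebyshev's inequality to the event $\{T_m>\Lambda_m/2\}$, using Lemma \ref{lem:clt} for finite $N$. It shows that $\dtv(\mathsf P_t,\mathsf P_0)$ and $\liminf_N\dtv([X^t],\gamma)$ are both at least $1-24/\Lambda_m$. As $\Lambda_m\to\infty$, this proves (ii) and completes the proof of \eqref{eq:tv}.
\end{proof}

\section{Above the threshold the distance from independent matrices is macroscopic}\label{sec:above}

The statistic $T_m$ detects a shift of order one in unnormalized traces, and a perturbation of norm $o(1)$ can erase such a shift. So Theorem \ref{thm:contiguity} does not decide whether $X^t$ is asymptotically conjugate to the GUE when $\Tr t^2\ge1$. The next theorem does.

\begin{thm}\label{thm:above}
Let $t$ be a real symmetric $k\times k$ matrix with $\|t\|\le1$. Then $X^t$ is asymptotically conjugate to the GUE if and only if $\Tr t^2\le1$. If $\Tr t^2>1$, there is a constant $c=c(t)>0$ such that, for all large $N$,
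\[
\KL([X^t])\ge cN^2\qquad\text{and}\qquad\E\sum_{i=1}^k\|UX_iU^*-H_i\|_2^2\ge c
\]
for every coupling of $X^t$ with $H$ and with a random unitary $U$.
\end{thm}

Thus the relative entropy of the orbit law is bounded below the threshold and is at least of order $N^2$ above it. To prove this we reveal a very noisy copy $Y$ of the hidden matrix $UU^\top$, at a cost of only $\varepsilon N^2$ in entropy. When $p>1$, long words in the matrices amplify this hint to a strength that does not depend on $\varepsilon$.

\begin{lemma}\label{lem:fisher}
Let $t$ be diagonal with $\|t\|<1$ and $p>1$, and let $\varepsilon>0$. Let $U$ be a Haar unitary and let $Z$ have independent standard complex Gaussian entries divided by $\sqrt N$, with $X^t,U,Z$ independent. Put
\[
Y=\sqrt\varepsilon\,UU^\top+Z,
\]
and let $\nu_Y$ be the conditional law of $\Ad_U(X^t)$ given $Y$. Then
\[
\liminf_{N\to\infty}N^{-2}\,\E J(\nu_Y)\ge t_1^2\,(1-p^{-1/2})^4 .
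\]
\end{lemma}

\begin{proof}
Let $(B_\alpha)$ be an orthonormal basis of $\cH_N$, and let $\partial_\alpha$ be the derivative in the variable $x_1$ in the direction $B_\alpha$. For a matrix-valued polynomial $f(x,Y)$ put
\[
\delta f=\langle x_1,f\rangle-\sum_\alpha\langle B_\alpha,\partial_\alpha f\rangle .
\]
The measure $\nu_Y=\ell\,\gamma$ is a mixture of Gaussian laws with uniformly nondegenerate covariances. Integration by parts gives $\int\delta f\,d\nu_Y=\int\langle\nabla_{x_1}\log\ell,f\rangle\,d\nu_Y$. Hence, with $f$ and $\delta f$ evaluated at $(\Ad_U(X^t),Y)$,
\begin{equation}\label{eq:stein}
|\E\,\delta f|^2\le\E J(\nu_Y)\cdot N^2\,\E\|f\|_2^2 .
\end{equation}

\emph{The test function.} Define non-commutative polynomials $P_w$ by
\[
P_\emptyset=1,\qquad P_i=x_i,\qquad P_{ijw}=x_iP_{jw}-\delta_{ij}P_w .
\]
By induction, the free difference quotient of $P_w$ in the first variable is
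\begin{equation}\label{eq:quotient}
\sum_{w=a1b}P_a\otimes P_b .
\end{equation}
Fix $n$, write $x^\top=(x_1^\top,\dots,x_k^\top)$, and take
\[
f(x,Y)=\sum_{|u|=|v|=n}t_ut_v\;P_u(x)\;Y\;P_{\bar u1v}(x^\top)\;Y^*\;P_{\bar v}(x).
\]
For every unitary $V$ we have $f(\Ad_V(x),VYV^\top)=\Ad_Vf(x,Y)$. So $\delta f$ and $\|f\|_2$ are unchanged by this substitution. Since the law of $Z$ is also unchanged, we may compute both expectations at $x=X^t$ and $Y=\sqrt\varepsilon\,I+Z$.

\emph{The free limit.} Independent GUE matrices and their transposes are asymptotically free \cite{MP}, and normalized traces of polynomials in them have variance $O(N^{-2})$ by the Gaussian Poincar\'e inequality. Hence $(X_i,X_i^\top,Z)$ converges in $*$-moments to a family $(s_i,s_i',z)$ in a tracial probability space $(\mathcal A,\varphi)$, and expectations of products of two normalized traces factorize in the limit. The $s_i$ and $s_i'$ are jointly semicircular, and $z$ is circular and free from them. Put $y=\sqrt\varepsilon+z$.

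Realize this family on a full Fock space. Write $\mathsf W(\eta)$ for the free Wick product of a tensor $\eta$, so that $\|\mathsf W(\eta)\|_2=\|\eta\|$, and $\varphi(\mathsf W(\eta))=0$ if $\eta$ has positive length. Then $s_i=\mathsf W(e_i)$, $s_i'=\mathsf W(e_i')$ and $z=\mathsf W(\omega)$, where
\[
(e_i,e_j)=(e_i',e_j')=\delta_{ij},\qquad(e_i,e_j')=t_i\delta_{ij},
\]
and $\omega$ is a unit vector orthogonal to all $e_i$ and $e_i'$. We recall the product formula (see \cite[Section 5.3]{BiS}), with tensor signs omitted:
\begin{multline}\label{eq:product}
\mathsf W(\eta_1\cdots\eta_m)\,\mathsf W(\zeta_1\cdots\zeta_l)\\
=\sum_{j=0}^{\min(m,l)}\ \prod_{r=1}^j(\eta_{m+1-r},\zeta_r)\ \mathsf W(\eta_1\cdots\eta_{m-j}\,\zeta_{j+1}\cdots\zeta_l).
\end{multline}
It shows that $P_w(s)=\mathsf W(e_w)$ and $P_w(s')=\mathsf W(e'_w)$, where $e_w=e_{w_1}\cdots e_{w_m}$. It also gives
\begin{equation}\label{eq:pairing}
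\varphi\big(P_u(s)\,y\,P_a(s')\big)=\sqrt\varepsilon\,t_u\,\delta_{a,\bar u},\qquad
\varphi\big(P_b(s')\,y^*P_{\bar v}(s)\big)=\sqrt\varepsilon\,t_v\,\delta_{b,v}.
\end{equation}

\emph{The mean of $\delta f$.} The matrix $X_1$ has covariance $\id+t_1F$ and is independent of the other matrices. Gaussian integration by parts gives
\[
\E\,\delta f=t_1\,\E\sum_\alpha\langle B_\alpha^\top,\partial_\alpha f\rangle .
\]
In this sum, an occurrence of $x_1^\top$ in a monomial $Ax_1^\top C$ contributes $\Tr A\,\Tr C$. An occurrence of $x_1$ in a monomial $Ax_1C$ contributes $\Tr(A^\top C)$, whose expectation is $O(N)$. By \eqref{eq:quotient} and \eqref{eq:pairing},
\begin{align}
\lim_{N\to\infty}\frac{\E\,\delta f}{N^2}
&=t_1\sum_{u,v}t_ut_v\sum_{\bar u1v=a1b}\varphi\big(P_u(s)\,y\,P_a(s')\big)\,\varphi\big(P_b(s')\,y^*P_{\bar v}(s)\big)\notag\\
&=t_1\,\varepsilon\,p^{2n}.\label{eq:signal}
\end{align}

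\emph{The norm of $f$.} Expand the limit of $f$ by \eqref{eq:product}. At most $n$ letters of the middle word $\bar u1v$ are contracted on each side, so its central letter always survives and the two sides can be treated separately. On the left, the term $\sqrt\varepsilon$ of $y$ allows $j$ contractions, for $0\le j\le n$. After summing over the contracted letters it leaves the tensor
\[
\sqrt\varepsilon\,p^j\sum_{|u|=n-j}t_u\,e_u\,e'_{\bar u},\qquad\text{of norm }\sqrt\varepsilon\,p^{(n+j)/2}.
\]
The term $z$ of $y$ allows no contraction and leaves $\sum_{|u|=n}t_u\,e_u\,\omega\,e'_{\bar u}$, of norm $p^{n/2}$. The right side is symmetric. So the limit of $f$ is the sum of the elements $\mathsf W(\eta\,e_1'\,\eta')$, where $\eta$ runs over these $n+2$ tensors and $\eta'$ over their counterparts on the right. With $\kappa=(1-p^{-1/2})^{-1}$, the triangle inequality gives
\begin{equation}\label{eq:noise}
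\lim_{N\to\infty}\big(\E\|f\|_2^2\big)^{1/2}\le\big(\sqrt\varepsilon\,\kappa\,p^n+p^{n/2}\big)^2 .
\end{equation}

Combining \eqref{eq:stein}, \eqref{eq:signal} and \eqref{eq:noise}, we obtain
\[
\liminf_{N\to\infty}N^{-2}\,\E J(\nu_Y)\ge\frac{t_1^2\,\varepsilon^2p^{4n}}{\big(\sqrt\varepsilon\,\kappa\,p^n+p^{n/2}\big)^4}.
\]
Since $p>1$, the right side tends to $t_1^2\kappa^{-4}$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
The tuple $(X^t)^{(s)}$ has the law of $X^{st}$. If $p\le1$, then $\Tr(st)^2<1$ for every $s<1$. By Theorem \ref{thm:contiguity}(i) and Lemma \ref{lem:soft}, $X^t$ is then asymptotically conjugate to the GUE.

Let $p>1$, and order the diagonal entries so that $t_1\ne0$. Choose $s<1$ with $s^4p>1$. Fix $\varepsilon>0$, take $U$ and $Y$ as in Lemma \ref{lem:fisher}, and let $\mu_Y$ be the conditional law of $X'=\Ad_U(X^{st})$ given $Y$. The chain rule for relative entropy gives
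\[
\E\KL(\mu_Y)=\KL([X^{st}])+\mathrm I(X';Y),
\]
where $\mathrm I$ denotes mutual information. Since $X'$ and $Y$ are independent given $U$, we have $\mathrm I(X';Y)\le\mathrm I(U;Y)$. The latter is at most the mean relative entropy of the law of $Y$ given $U$ with respect to the law of $Z$, which is $|\sqrt\varepsilon\,UU^\top|^2=\varepsilon N^2$.

The measure $\mu_Y^{(s)}$ is the conditional law of $\Ad_U(X^{s^2t})$ given $Y$. By (G4),
\[
\tfrac12\log(1/s)\,\E J\big(\mu_Y^{(s)}\big)\le\KL([X^{st}])+\varepsilon N^2 .
\]
Lemma \ref{lem:fisher} applies to $s^2t$, and its lower bound does not depend on $\varepsilon$. Letting first $N\to\infty$ and then $\varepsilon\to0$, we get
\begin{equation}\label{eq:entropy}
\liminf_{N\to\infty}N^{-2}\KL([X^{st}])>0 .
\end{equation}
As $\KL([X^t])\ge\KL([X^{st}])$, this proves the entropy bound.

Now take any coupling of $X^t$, $H$ and a random unitary $U$. Conjugating $\Ad_U(X^t)$ and $H$ by a common independent Haar unitary gives a coupling of $[X^t]$ and $\gamma$ with the same cost. By (G3),
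\[
\KL([X^{st}])\le\frac{s\,N^2}{2(1-s)}\;\E\sum_{i=1}^k\|UX_iU^*-H_i\|_2^2 ,
\]
and \eqref{eq:entropy} gives the second bound. Finally, the sum inside the expectation is at most $2\sum_i(\|X_i\|_2^2+\|H_i\|_2^2)$, so it is uniformly integrable and cannot tend to zero in probability. Since $\|\cdot\|_2\le\|\cdot\|$, the tuple $X^t$ is not asymptotically conjugate to the GUE.
\end{proof}

\end{document}
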